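\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\AS}{\mathit{AS}}
\newcommand{\var}{\mathit{var}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\HT}[2]{\langle #1,#2\rangle}
\newcommand{\sz}[1]{\lVert #1\rVert}

\title{\bf Translating Nested Logic Programs and Propositional Theories into
Disjunctive Logic Programs with an Asymptotically Optimal Number of New Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested logic programs, and more generally propositional theories under the answer
set semantics, have polynomial, strongly faithful translations into disjunctive
logic programs. The known translations name every subformula, so an input of size
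$N$ may receive a number of new atoms proportional to $N$. We give a
polynomial-time, strongly faithful translation that uses only $O(N/\log N)$ new
atoms and preserves answer sets one-to-one in every context that avoids these
atoms. We also show that every faithful translation of polynomial size needs
$\Omega(N/\log N)$ new atoms in the worst case. More generally, if the output may
be $2^w$ times as large as the input, where $w$ lies between a constant and $N$,
then the worst-case number of new atoms required is $\Theta(N/w+\log N)$. Our
translation is not modular, and no modular one of polynomial size can achieve its
bound. Applied formula by formula, however, it gives a polynomial, strongly
faithful, and modular translation with $O(s/\log s)$ new atoms for each formula of
size $s\ge2$. Up to a constant factor, this is worst-case optimal among
translations with these three properties.
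\end{abstract}

\section{Introduction}

In the nested logic programs of Lifschitz, Tang, and Turner~\cite{LTT}, the head
and the body of a rule may combine conjunction, disjunction, and default negation
freely. Equilibrium logic~\cite{Pearce} goes further and assigns answer sets to all
propositional theories. Pearce, Sarsakov, Schaub, Tompits, and
Woltran~\cite{PSSTW} proved that nested programs have a translation into
disjunctive programs which is \emph{polynomial}, \emph{strongly faithful} (it
remains correct when further rules over the original alphabet are added), and
\emph{modular} (it works rule by rule). It introduces a label for each subformula,
and hence linearly many new atoms in the worst case.

Each new atom doubles the number of interpretations of the resulting program. In
this paper we determine, up to a constant factor, how many new atoms are needed.
For every fixed $\varepsilon>0$, we construct a translation $\sigma$ with the
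following properties, where $N\ge2$ is the size of the input:
\begin{itemize}
\item $\sigma$ maps finite propositional theories, and in particular nested
programs, to disjunctive programs with no negation in rule heads;
\item $\sigma$ runs in deterministic polynomial time, and its output has size
$O(N^{1+\varepsilon})$;
\item for every theory $\Delta$ that avoids the new atoms, deleting these atoms is
a bijection from the answer sets of $\sigma(\Gamma)\cup\Delta$ to those of
$\Gamma\cup\Delta$; and
\item $\sigma$ introduces $O(N/\log N)$ new atoms.
\end{itemize}
Applying $\sigma$ to each formula separately gives a modular translation with
$O(s/\log s)$ new atoms per formula of size $s\ge 2$. This version has all the
properties asserted in the main theorem of~\cite{PSSTW}, whose construction may
spend $\Theta(s)$ atoms on a rule of size $s$.

Both bounds are optimal in the worst case up to constant factors, the first among
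faithful translations of polynomial size and the second among those that are also
modular. They are instances of a trade-off. If the output may have size $2^wN$,
with $w$ between a constant and $N$, then
\[
\Theta(N/w+\log N)
\]
new atoms are sufficient and, in the worst case, necessary
(Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}). The lower bounds make no
complexity assumption. For strongly faithful translations of polynomial size, the
bound $\Omega(N/\log N)$ holds even if the input is free of negation and the output
may have negation in heads (Theorem~\ref{thm:nesting}).

It is easy to save labels: one cuts the formulas into pieces with at most $w$ atoms
and names only the pieces, as in depth reduction for Boolean formulas
(cf.~\cite{KPPY}). The difficulty lies in expressing the pieces by disjunctive
rules. The negative body of such a rule can test that atoms are \emph{absent} from
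a candidate answer set, but not that they are present. Janhunen's
method~\cite{Janhunen}, which is used in~\cite{PSSTW}, therefore adds a
complementary atom for each atom negated in a head, and this again has linear cost.
One can instead record how many atoms of each piece are true, because absence
determines presence once the cardinality is known. This observation goes back to
Berkowitz's work on slice functions~\cite{Berkowitz}. It costs about $\log w$ atoms
per piece, which misses the optimum by a factor $\log\log N$. Our main technical
step is an encoding that costs a constant number of atoms per piece on average. It
arranges monotone approximate counters of decreasing accuracy along a binary tree.

The closest later work extends the input language of~\cite{PSSTW}. Cabalar, Pearce,
and Valverde~\cite{CPV} gave a polynomial translation for arbitrary theories, again
by labelling subformulas, and showed that no polynomial translation into strongly
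equivalent programs over the original atoms exists. Aguado
\emph{et al.}~\cite{Forks} gave a polynomial reduction for \emph{forks}, a further
extension of the language that we do not treat. To our knowledge, no earlier
polynomial translation guarantees $o(N)$ new atoms, even for nested programs.

Our construction uses the countermodel rules of Cabalar and Ferraris~\cite{CF}, the
saturation technique of Eiter and Gottlob~\cite{EG}, and approximate counting by
hashing~\cite{Stockmeyer,AMS}. The lower bounds adapt arguments for depth-three
circuits due to Paturi, Pudl\'ak, and Zane~\cite{PPZ} and to H{\aa}stad, Jukna, and
Pudl\'ak~\cite{HJP}. In classical logic, Emdin \emph{et al.}~\cite{EKMS} used the
former to trade clauses against auxiliary variables in encodings of parity.
Finally, Lecomte and Ramakrishnan~\cite{LR} recently showed how to avoid the
logarithmic cost of recording block cardinalities in depth-three circuits for
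majority. Their result prompted us to look for a similar saving here. Their tests
are not monotone, however, and so cannot serve as negative rule bodies.

\section{Preliminaries}

Formulas are built from atoms, $\top$, and $\bot$ with $\neg,\wedge,\vee,\to$, and
$\varphi\leftrightarrow\psi$ abbreviates $(\varphi\to\psi)\wedge(\psi\to\varphi)$.
A \emph{theory} $\Gamma$ is a finite set of formulas, and $\var(\Gamma)$ is the set
of its atoms. The \emph{size} $\sz{\varphi}$ of a formula is the number of nodes of
its syntax tree, and $\sz{\Gamma}=\sum_{\varphi\in\Gamma}\sz{\varphi}$. A
\emph{literal} is an atom or a negated atom. A \emph{term} is a conjunction of
literals, and it is \emph{negative} if all of them are negated. A \emph{clause} is
a disjunction of literals, and a \emph{DNF} is a disjunction of terms. The empty
conjunction is $\top$ and the empty disjunction is $\bot$. For a set $T$ of atoms,
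$T\models\varphi$ denotes classical truth. We write $\log$ for the binary logarithm
and $[n]$ for $\{1,\dots,n\}$.

\subsection{Logic Programs}

A \emph{rule} $\varphi\leftarrow\psi$ consists of a head $\varphi$ and a body
$\psi$, both free of $\to$. We identify it with the formula $\psi\to\varphi$. A
\emph{nested program} is a finite set of rules. It is \emph{generalised
disjunctive} if all bodies are terms and all heads are clauses, and it is
\emph{disjunctive} if, moreover, no head contains a negation. A rule with head
$\bot$ is a \emph{constraint}.

\subsection{Equilibrium Logic}

An \emph{HT-interpretation} is a pair $\HT HT$ of sets of atoms with
$H\subseteq T$. It satisfies an atom $p$ iff $p\in H$. The connectives
$\top,\bot,\wedge,\vee$ are treated as usual, and
\begin{itemize}
\item $\HT HT\models\neg\varphi$ iff $T\not\models\varphi$;
\item $\HT HT\models\varphi\to\psi$ iff $T\models\varphi\to\psi$ and, in addition,
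$\HT HT\not\models\varphi$ or $\HT HT\models\psi$.
\end{itemize}
By induction, $\HT TT\models\varphi$ iff $T\models\varphi$, and
$\HT HT\models\varphi$ implies $T\models\varphi$ (\emph{persistence}). The
\emph{value} of $\varphi$ in $\HT HT$ is the pair of its truth values in $\HT HT$
and in $T$. The value of a formula is determined by the values of its immediate
subformulas, and $\varphi\leftrightarrow\psi$ is satisfied iff $\varphi$ and $\psi$
have the same value.

A set $T$ is an \emph{answer set} of $\Gamma$ if $T\models\Gamma$ and there is no
$H\subsetneq T$ with $\HT HT\models\Gamma$. We write $\AS(\Gamma)$ for the set of
answer sets, all of which are subsets of $\var(\Gamma)$. On nested programs this
agrees with the definition by reducts~\cite{Pearce,LPV}. The lower bounds use two
standard facts.

\begin{proposition}\label{prop:basic}
Let $P$ be a generalised disjunctive program with $m$ rules, and let $M\models P$.
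\begin{enumerate}
\item There is a set $P^M$ of at most $m$ clauses such that, for all
$H\subseteq M$, we have $\HT HM\models P$ iff $H\models P^M$.
\item If $P$ is disjunctive and $M\in\AS(P)$, then no proper subset of $M$ is a
classical model of $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), replace each negated atom by its truth value in $M$ and read the rules as
clauses. For (2), let $H\subseteq M$ be a classical model of $P$. A body satisfied
by $\HT HM$ is true in $H$, so the corresponding head contains an atom of $H$. Thus
$\HT HM\models P$, and $H=M$.
\end{proof}

\section{Faithful Translations}

Inputs are theories over an alphabet $\mathcal A$, and a translation $\rho$ may
draw on an unlimited reserve of atoms outside $\mathcal A$. The \emph{new atoms} of
$\rho(\Gamma)$ are those that do not occur in $\Gamma$. Following~\cite{PSSTW},
$\rho$ is \emph{strongly faithful} if
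\begin{equation}\label{eq:sf}
\AS(\Gamma\cup\Delta)=\{I\cap\mathcal A\mid I\in\AS(\rho(\Gamma)\cup\Delta)\}
\end{equation}
for all inputs $\Gamma$ and all nested programs $\Delta$ over $\mathcal A$. It is
\emph{faithful} if (\ref{eq:sf}) holds for $\Delta=\emptyset$, \emph{modular} if
always $\rho(\Gamma\cup\Gamma')=\rho(\Gamma)\cup\rho(\Gamma')$, and
\emph{polynomial} if it is computable in polynomial time. Our translations satisfy
a stronger condition than~(\ref{eq:sf}).

\begin{definition}
Let $\Gamma$ and $P$ be theories, and let $X$ be a finite set of atoms with
$X\cap\var(\Gamma)=\emptyset$ and $\var(P)\subseteq\var(\Gamma)\cup X$. Then $P$
\emph{simulates $\Gamma$ via $X$} if, for every theory $\Delta$ with
$\var(\Delta)\cap X=\emptyset$, the map $I\mapsto I\setminus X$ is a bijection from
$\AS(P\cup\Delta)$ to $\AS(\Gamma\cup\Delta)$.
\end{definition}

If $\rho(\Gamma)$ always simulates $\Gamma$ via atoms outside $\mathcal A$, then
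$\rho$ is strongly faithful. Simulations can be \emph{composed}: if $\Gamma'$
simulates $\Gamma$ via $X$, and $P$ simulates $\Gamma'$ via a set $X'$ disjoint
from $\var(\Gamma)\cup X$, then $P$ simulates $\Gamma$ via $X\cup X'$. They can
also be \emph{united}: if $P_i$ simulates $\Gamma_i$ via $X_i$ for $i\in[q]$, where
the $X_i$ are disjoint from each other and from every $\var(\Gamma_j)$, then
$\bigcup_iP_i$ simulates $\bigcup_i\Gamma_i$ via $\bigcup_iX_i$. To see this,
replace one $\Gamma_i$ at a time and regard all other parts as belonging to
$\Delta$.

We establish simulations by the following criterion, which plays the role that
HT-homomorphisms play in~\cite{PSSTW}.

\begin{lemma}\label{lem:crit}
Let $X$ be finite, with $X\cap\var(\Gamma)=\emptyset$ and
$\var(P)\subseteq\var(\Gamma)\cup X$. Suppose that for every set $T$ disjoint from
$X$ there is $\lambda(T)\subseteq X$ such that:
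\begin{enumerate}
\item[(a)] for all $H\subseteq T$, we have $\HT HT\models\Gamma$ iff
$\HT{H\cup Y}{T\cup\lambda(T)}\models P$ for some $Y\subseteq\lambda(T)$;
\item[(b)] if $Y\subseteq\lambda(T)$ and $\HT{T\cup Y}{T\cup\lambda(T)}\models P$,
then $Y=\lambda(T)$;
\item[(c)] if $Z\subseteq X$, $Z\ne\lambda(T)$, and $T\cup Z\models P$, then
$\HT{T\cup Y}{T\cup Z}\models P$ for some $Y\subsetneq Z$.
\end{enumerate}
Then $P$ simulates $\Gamma$ via $X$.
\end{lemma}

\begin{proof}
Let $\Delta$ avoid $X$, so that its satisfaction does not depend on atoms of $X$.
Suppose $T\cup Z\in\AS(P\cup\Delta)$, where $T\cap X=\emptyset$ and $Z\subseteq X$.
By (c), $Z=\lambda(T)$, which shows that the map is injective. By (a),
$T\models\Gamma\cup\Delta$. If some $H\subsetneq T$ had
$\HT HT\models\Gamma\cup\Delta$, then (a) would give
$\HT{H\cup Y}{T\cup Z}\models P\cup\Delta$ for some $Y\subseteq Z$, a
contradiction. Hence $T\in\AS(\Gamma\cup\Delta)$.

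Conversely, let $T\in\AS(\Gamma\cup\Delta)$. By (a) and persistence,
$T\cup\lambda(T)\models P\cup\Delta$. If
$\HT{H\cup Y}{T\cup\lambda(T)}\models P\cup\Delta$ with $H\subseteq T$ and
$Y\subseteq\lambda(T)$, then $H=T$ by (a), and so $Y=\lambda(T)$ by (b). Hence
$T\cup\lambda(T)\in\AS(P\cup\Delta)$.
\end{proof}

\section{Main Construction}

Until Theorem~\ref{thm:main}, let $w\ge4$ be an even integer, and let $K$ be the
power of two with $\log w\le K<2\log w$. All implied constants in this part are
absolute. A theory of size $N$ is translated in four steps:
\begin{enumerate}
\item cut it into at most $6N/w+1$ pieces with at most $w$ atoms each;
\item compute monotone counters that estimate the cardinality of a set from a small
subset;
\item for each group of $K$ pieces, use the counters to define a code of $O(K)$
bits, given which negative terms identify the true atoms of each piece; and
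\item write disjunctive rules that guess the code, verify it, and exclude the
countermodels of the pieces.
\end{enumerate}

The first step is a sparse form of the usual labelling
technique~\cite{Tseitin,PSSTW,CPV}.

\begin{lemma}\label{lem:cut}
From a theory $\Gamma$ of size $N$ one can compute in polynomial time at most
$6N/w+1$ theories, each with at most $w$ atoms, whose union simulates $\Gamma$ via
at most $4N/w$ atoms.
\end{lemma}

\begin{proof}
Suppose that an occurrence of a subformula $\psi$ in a theory is replaced by a
fresh atom $L$, and that the definition $L\leftrightarrow\psi$ is added. The
definition is satisfied exactly when $L$ has the value of $\psi$, and in that case
the replacement changes no value. Hence Lemma~\ref{lem:crit} applies, with
$\lambda(T)=\{L\}$ if $T\models\psi$ and $\lambda(T)=\emptyset$ otherwise;
condition (c) is vacuous. So the new theory simulates the old one.

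As long as some formula other than an added definition has at least $w/2$ atom
occurrences, apply this operation to a minimal subformula $\psi$ of it with at
least $w/2$ atom occurrences. The main connective of $\psi$ is binary, and each of
its arguments has at most $w/2-1$ atom occurrences. Thus the definition contains
fewer than $w$ distinct atoms. Each operation lowers the number of atom occurrences
outside definitions by at least $w/2-1\ge w/4$, so there are at most $4N/w$
operations. Make each definition a piece.

Every remaining formula has fewer than $w/2$ atom occurrences. Pack these formulas
into pieces in turn, starting a new piece only when the current one would exceed
$w$ atom occurrences. All these pieces except the last have more than $w/2$
occurrences, so there are at most $2N/w+1$ of them.
\end{proof}

For the second step we need the following notion.

\begin{definition}
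For a real $k\ge0$, a \emph{$k$-counter} is a map $f:2^{[w]}\to\{0,\dots,w\}$ such
that $Z\subseteq Z'$ implies $f(Z)\le f(Z')$, and every $Z$ has a subset $C$ with
$|C|\le k$ and $f(C)=f(Z)$. Its \emph{error} at $Z$ is
$\err(f,Z)=\bigl|f(Z)-|Z|\bigr|$.
\end{definition}

A single counter with small $k$ has a large error somewhere. A short list of
counters, however, can be accurate on average at every set. We obtain one by
estimating the number of $k$-subsets of $Z$ through hashing, in the manner
of~\cite{Stockmeyer,AMS}, and derandomising with a pessimistic
estimator~\cite{Raghavan}.

\begin{lemma}\label{lem:count}
For each integer $h$ with $0\le h<\log K$, one can compute in time $2^{O(w)}$ the
tables of $(w/4^h)$-counters $f_{s,h}$, $s\in[w^2]$, such that
\[
\frac1{w^2}\sum_{s\in[w^2]}\err(f_{s,h},Z)\le14\cdot4^h
\qquad\text{for all }Z\subseteq[w].
\]
\end{lemma}

\begin{proof}
Put $k=\lfloor w/4^h\rfloor$. If $k=0$, the zero function has error at most
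$w<4^h$, and we use it for all $s$. So let $k\ge1$. Then $w/k\le2\cdot4^h$.

\emph{A random counter.} Take a prime $Q$ with $2^w<Q\le2^{w+1}$, and identify the
subsets of $[w]$ with distinct residues modulo $Q$. For independent uniform
residues $\alpha_0,\alpha_1$, the numbers
$\eta(C)=(\alpha_0+\alpha_1C)\bmod Q$ are uniform on $\{0,\dots,Q-1\}$ and pairwise
independent. If $|C|<k$, put $\ell(C)=|C|$. If $|C|=k$, let $\ell(C)$ be the
largest $u\in\{k,\dots,w\}$ with $\eta(C)\binom uk<Q$; note that $u=k$ qualifies.
Then
\[
f(Z)=\max\{\ell(C)\mid C\subseteq Z,\ |C|\le k\}
\]
is a $k$-counter, and $f(Z)=|Z|$ whenever $|Z|<k$.

Let $a=|Z|\ge k$, so that $f(Z)\ge k$. For $|C|=k$ and $k\le u\le w$, the event
$\ell(C)\ge u$ has probability $\lceil Q/\binom uk\rceil/Q$, which lies between
$1/\binom uk$ and $2/\binom uk$. We have $f(Z)\ge u$ iff this event occurs for one
of the $\binom ak$ subsets $C$ of $Z$ of cardinality $k$. The number of such
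occurrences has variance at most its mean, by pairwise independence. The union
bound and Chebyshev's inequality therefore give
\[
\Pr[f(Z)\ge u]\le2\binom ak\Big/\binom uk,
\qquad
\Pr[f(Z)<u]\le\binom uk\Big/\binom ak.
\]
With $\gamma=1-k/w$ we have $\binom{u-1}k/\binom uk=1-k/u\le\gamma$ for
$k<u\le w$. Hence
\begin{align*}
\mathbb E\,\err(f,Z)
&=\sum_{a<u\le w}\Pr[f(Z)\ge u]+\sum_{k<u\le a}\Pr[f(Z)<u]\\
&\le2\sum_{i\ge1}\gamma^i+\sum_{i\ge0}\gamma^i\le\frac{3w}k\le\mu,
\qquad\text{where }\mu=6\cdot4^h.
\end{align*}

\emph{Selecting the list.} Choose $f_{1,h},f_{2,h},\dots$ in turn among the $Q^2$
outcomes above, where $f_{s,h}$ is chosen to minimise
\[
\Phi_s=\sum_{Z\subseteq[w]}\ \prod_{i=1}^s
\Bigl(1+\frac{\err(f_{i,h},Z)}w\Bigr).
\]
Exhaustive search does this in time $2^{O(w)}$. We have $\Phi_0=2^w$, and
comparison with a random choice gives $\Phi_s\le(1+\mu/w)\Phi_{s-1}$. So for
$s=w^2$ each of the products is at most $2^we^{w\mu}$. Since $\ln(1+x)\ge x/2$ on
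$[0,1]$, it follows that
\[
\frac1{2w}\sum_{s\in[w^2]}\err(f_{s,h},Z)\le w\ln2+w\mu .
\]
Thus the average error is at most $2+2\mu\le14\cdot4^h$.
\end{proof}

The third step is the core of the construction. For each piece, the code records
the number of its false atoms \emph{plus} estimates of the corresponding numbers
for all other pieces of the group. The estimates are monotone, so this sum
identifies the false atoms of the piece just as their exact number would. But the
$K$ sums are close to each other, and together they can be described by $O(K)$ bits
rather than $K\log w$. We write $J=\{0,\dots,K-1\}$.

\begin{lemma}\label{lem:code}
Let $B_j$, $j\in J$, be sets of at most $w$ atoms each, not necessarily disjoint.
There are an integer $d=O(\log w)$, $d\ge1$, and a map assigning a \emph{code}
$c(T)\in\{0,1\}^d$ to every set $T$ of atoms, such that the following objects over
$\bigcup_jB_j$ can be computed in total time $2^{O(w)}$:
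\begin{enumerate}
\item DNFs $\varphi_c$ and $\psi_{c,u}$, for $c,u\in\{0,1\}^d$, such that
$c(T)=c$ iff $T\not\models\varphi_c$ and $T\models\psi_{c,u}$ for all $u$;
\item sets $D(c,j,S)$ of negative terms, for $c\in\{0,1\}^d$, $j\in J$, and
$S\subseteq B_j$, such that $T\cap B_j=S$ iff $T$ satisfies some term of
$D(c(T),j,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify each $B_i$ separately with a subset of $[w]$, so that the counters of
Lemma~\ref{lem:count} apply to its subsets. Given $T$, write $Z_i=B_i\setminus T$.

For $0\le h<\log K$, divide $J$ into $K/2^h$ consecutive intervals of length $2^h$,
said to have \emph{height} $h$. Let $V$ be the set of all these intervals, and let
$h(v)$ be the height of $v\in V$. Then $|V|\le2K$ and $\sum_{v\in V}h(v)\le2K$. For
each $j$, the set $J\setminus\{j\}$ is a disjoint union of intervals $v(j,h)$, one
of each height $h$, namely the siblings in the binary tree of the intervals
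containing $j$. For $s\in[w^2]$, put
\[
\tau_j(s,T)=|Z_j|+\sum_h\sum_{i\in v(j,h)}f_{s,h}(Z_i).
\]

\emph{Negative terms for $\tau_j$.} A \emph{$j$-tuple} is a family $(C_i)_{i\in J}$
with $C_i\subseteq B_i$ for all $i$, and $|C_i|\le w/4^h$ for $i\in v(j,h)$. Its
\emph{term} is $\bigwedge_i\bigwedge_{p\in C_i}\neg p$, and its \emph{$s$-weight}
is
\[
|C_j|+\sum_h\sum_{i\in v(j,h)}f_{s,h}(C_i).
\]
For $0<\alpha\le1$, a set with at most $w$ elements has at most
$(e/\alpha)^{\alpha w}$ subsets of cardinality at most $\alpha w$. So the number of
$j$-tuples is at most
\[
2^w\prod_{h\ge0}(e\,4^h)^{w/2^h}
\le2^w\cdot2^{\,w\sum_{h\ge0}(2h+3/2)2^{-h}}=2^{8w}.
\]
The term of a tuple is true in $T$ iff $C_i\subseteq Z_i$ for all $i$. The two
defining properties of counters thus yield:
\begin{itemize}
\item[$(*)$] Among the $j$-tuples whose term is true in $T$, the largest $s$-weight
is $\tau_j(s,T)$, and each of them that attains it has $C_j=Z_j$.
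\end{itemize}
For an integer $a$, let $\theta_{j,s,a}$ be the disjunction of the terms of all
$j$-tuples of $s$-weight at least $a$. By $(*)$, $T\models\theta_{j,s,a}$ iff
$\tau_j(s,T)\ge a$.

\emph{Bounding the errors.} A \emph{profile} is a pair $g=(s,b)$, where
$s\in[w^2]$ and $b=(b_v)_{v\in V}$ consists of nonnegative integers with sum at
most $16K$. There are at most $w^2\binom{16K+|V|}{|V|}\le w^22^{18K}$ profiles, and
we order them lexicographically. The profile $g$ \emph{fits} $T$ if
\[
\err(f_{s,h(v)},Z_i)\le2^{b_v}\qquad\text{for all $v\in V$ and $i\in v$}.
\]
Each of these conditions depends on a single set $T\cap B_i$. Listing the offending
sets for each $i$ gives a DNF $\omega_g$ with at most $K2^w$ terms such that
$T\models\omega_g$ iff $g$ does not fit $T$.

We claim that every $T$ has a fitting profile. For each $s$, put
\[
b_v(s)=\Bigl\lceil\log\Bigl(1+\sum_{i\in v}\err(f_{s,h(v)},Z_i)\Bigr)\Bigr\rceil .
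\]
If $v$ has height $h$, then by Lemma~\ref{lem:count} and concavity of the
logarithm, the average of $b_v(s)$ over $s$ is at most
$1+\log(1+14\cdot8^h)\le5+3h$. Hence the average of $\sum_vb_v(s)$ is at most
$K\sum_{h\ge0}(5+3h)2^{-h}=16K$. For some $s$, therefore, $(s,b(s))$ is a profile,
and it fits $T$.

\emph{The codes.} A \emph{record} is a pair $(g,t)$, where $g=(s,b)$ is a profile
and $t=(t_j)_{j\in J}$ can be written as
\[
t_j=z+\sum_hx_{v(j,h)}
\]
with integers $z$ and $x_v$ ($v\in V$) satisfying $0\le z\le Kw$ and
$|x_v|\le2^{h(v)+b_v}$. For a given profile, the number of choices of $z$ and
$(x_v)$ is at most
\[
(Kw+1)\prod_{v\in V}2^{h(v)+b_v+2}\le(Kw+1)2^{22K}.
\]
As $K<2\log w$, there are $w^{O(1)}$ records, and they can be listed in time
$w^{O(1)}$. Choose $d=O(\log w)$ such that $2^d$ is at least the number of records
and at least $K$ plus the number of profiles. Identify the records with distinct
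strings in $\{0,1\}^d$.

Define $c(T)=(g,t)$, where $g=(s,b)$ is the first profile that fits $T$, and
$t_j=\tau_j(s,T)$. This is a record, as witnessed by $z=\sum_{i\in J}|Z_i|$ and
$x_v=\sum_{i\in v}(f_{s,h(v)}(Z_i)-|Z_i|)$.

For a record $c=(g,t)$ with $g=(s,b)$, put
\[
\varphi_c=\omega_g\vee\bigvee_{j\in J}\theta_{j,s,t_j+1}.
\]
Let the formulas $\psi_{c,u}$ list all $\omega_{g'}$ with $g'<g$ and all
$\theta_{j,s,t_j}$ with $j\in J$, padded with copies of $\top$. Let $D(c,j,S)$
consist of the terms of the $j$-tuples that have $C_j=B_j\setminus S$ and
$s$-weight at least $t_j$. If the string $c$ is not a record, put
$\varphi_c=\psi_{c,u}=\top$ and $D(c,j,S)=\emptyset$. Now (1) restates the
definition of $c(T)$, and (2) follows from $(*)$. There are $2^{O(w)}$ objects,
each obtained by enumerating $2^{O(w)}$ terms with at most $Kw$ literals, which
gives the time bound.
\end{proof}

In the last step, the code is turned into rules. Those in~(\ref{r:main}) below are
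a variant of the countermodel rules of~\cite{CF}, and those in~(\ref{r:sat})
and~(\ref{r:test}) perform saturation~\cite{EG}.

\begin{definition}\label{def:prog}
Let $\Gamma_j$, $j\in J$, be theories with at most $w$ atoms each, and apply
Lemma~\ref{lem:code} to the sets $B_j=\var(\Gamma_j)$. Let $X$ consist of $4d+1$
fresh atoms, namely $\sat$ and $a_i^0,a_i^1,y_i^0,y_i^1$ for $i\in[d]$. For
$c\in\{0,1\}^d$, write $\chi_c=\bigwedge_{i\in[d]}\neg a_i^{1-c_i}$. The
\emph{group program} consists of the following rules, for all $i\in[d]$ and
$c,u\in\{0,1\}^d$:
\begin{gather}
a_i^0\leftarrow\neg a_i^1,\qquad a_i^1\leftarrow\neg a_i^0,\qquad
\bot\leftarrow a_i^0\wedge a_i^1;\label{r:guess}\\
\bot\leftarrow\chi_c\wedge\beta
\qquad\text{for each term $\beta$ of $\varphi_c$};\label{r:con}\\
y_i^0\vee y_i^1\leftarrow\top,\qquad y_i^0\leftarrow\sat,\qquad
y_i^1\leftarrow\sat,\qquad\bot\leftarrow\neg\sat;\label{r:sat}\\
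\sat\leftarrow\chi_c\wedge y_1^{u_1}\wedge\dots\wedge y_d^{u_d}\wedge\beta
\qquad\text{for each term $\beta$ of $\psi_{c,u}$};\label{r:test}\\
\bigvee_{p\in S\setminus U}p\ \leftarrow\
\chi_c\wedge\beta\wedge\bigwedge_{p\in U}p.\label{r:main}
\end{gather}
There is one rule~(\ref{r:main}) for each $j\in J$, each pair
$U\subseteq S\subseteq B_j$ with $\HT US\not\models\Gamma_j$, and each
$\beta\in D(c,j,S)$.
\end{definition}

\begin{lemma}\label{lem:group}
The group program $P$ is disjunctive, has size $2^{O(w)}$, and simulates
$\Gamma=\bigcup_{j\in J}\Gamma_j$ via $X$.
\end{lemma}

\begin{proof}
The first two claims follow from the form of the rules and Lemma~\ref{lem:code}.
For the third, put
\[
X_c=\{a_i^{c_i},y_i^0,y_i^1\mid i\in[d]\}\cup\{\sat\},
\qquad\lambda(T)=X_{c(T)},
\]
and note that $T\cup X_c\models\chi_{c'}$ iff $c'=c$. We check the conditions of
Lemma~\ref{lem:crit}.

(a) Let $H\subseteq T$ and $Y\subseteq\lambda(T)$. Fix $j$, and consider the
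rules~(\ref{r:main}) for $j$ in $\HT{H\cup Y}{T\cup\lambda(T)}$. The term
$\chi_c\wedge\beta$ is negative, so it has the value of $\top$ or of $\bot$. By
Lemma~\ref{lem:code}(2), it can be true only if $c=c(T)$ and $S=T\cap B_j$, and for
these $c$ and $S$ it is true for at least one $\beta$. Hence the rules amount to
\[
\bigvee_{p\in S\setminus U}p\leftarrow\bigwedge_{p\in U}p,
\qquad\text{where }S=T\cap B_j\text{ and }\HT US\not\models\Gamma_j .
\]
Such a rule is classically false in $T$ iff $U=S$. Moreover, $\HT HT$ satisfies its
body but not its head iff $U=H\cap B_j$. So all these rules are satisfied iff both
$\HT SS$ and $\HT{H\cap B_j}S$ satisfy $\Gamma_j$. By persistence, this means
$\HT HT\models\Gamma_j$. Thus, whatever $Y$ is, the rules~(\ref{r:main}) are
satisfied iff $\HT HT\models\Gamma$.

It remains to see that $Y=\lambda(T)$ always satisfies
(\ref{r:guess})--(\ref{r:test}). These rules are classically true in
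$T\cup\lambda(T)$, where for~(\ref{r:con}) we use $T\not\models\varphi_{c(T)}$.
Their heads contain only atoms of $X$. By persistence, they are therefore satisfied
by $\HT{H\cup\lambda(T)}{T\cup\lambda(T)}$.

(b) Let $\HT{T\cup Y}{T\cup\lambda(T)}\models P$ and $c=c(T)$.
By~(\ref{r:guess}), $Y$ contains every $a_i^{c_i}$. By~(\ref{r:sat}), there is $u$
such that $Y$ contains every $y_i^{u_i}$. As $T\models\psi_{c,u}$, some
rule~(\ref{r:test}) gives $\sat\in Y$. Then~(\ref{r:sat}) gives $Y=\lambda(T)$.

(c) Let $T\cup Z\models P$ with $Z\subseteq X$ and $Z\ne\lambda(T)$.
By~(\ref{r:guess}) and~(\ref{r:sat}), $Z=X_c$ for some $c\ne c(T)$.
By~(\ref{r:con}), $T\not\models\varphi_c$. So Lemma~\ref{lem:code}(1) provides $u$
with $T\not\models\psi_{c,u}$. Put
$Y=\{a_i^{c_i},y_i^{u_i}\mid i\in[d]\}\subsetneq Z$. We show that
$\HT{T\cup Y}{T\cup Z}$ satisfies $P$, using that all rules are classically true in
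$T\cup Z$. The constraints are satisfied by persistence, and the other rules
in~(\ref{r:guess}) and~(\ref{r:sat}) by the choice of $Y$. A rule~(\ref{r:test})
could have its body satisfied only if it belonged to the pair $(c,u)$, but then its
term $\beta$ is false in $T$. Finally, the rules~(\ref{r:main}) contain atoms of
$X$ only under negation, so they have the same value as in
$\HT{T\cup Z}{T\cup Z}$.
\end{proof}

Putting the four steps together gives the main result.

\begin{theorem}\label{thm:main}
There is an integer constant $\kappa\ge6$ with the following property. Given a
theory $\Gamma$ of size $N$ and an integer $w$ with $1\le w\le N$, one can compute
a disjunctive program $\sigma_w(\Gamma)$ of size at most $2^{\kappa w}N$ which
simulates $\Gamma$ via at most $\kappa(N/w+\log w)$ atoms. The computation is
deterministic and takes time $2^{O(w)}$ times a polynomial in the length of the
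input.
\end{theorem}

\begin{proof}
Carry out the construction with the least even $w'\ge\max\{w,4\}$ in place of $w$,
so that $w\le w'\le4w$. Lemma~\ref{lem:cut} gives $q\le7N/w$ pieces and uses at
most $4N/w$ new atoms. Arrange the pieces in $\lceil q/K\rceil$ groups of $K$,
padding the last group with empty theories. Let $\sigma_w(\Gamma)$ be the union of
the group programs, built with disjoint sets of fresh atoms. It simulates $\Gamma$
by Lemmas~\ref{lem:cut} and~\ref{lem:group}, since simulations can be united and
composed.

Each group program has size $2^{O(w)}$ and uses $O(\log w')=O(K)$ fresh atoms. The
total size is thus $2^{O(w)}N$, and the number of new atoms is
$O(N/w+q+K)=O(N/w+\log w)$. Apart from the computations of Lemmas~\ref{lem:cut}
and~\ref{lem:code}, we only have to evaluate each piece in at most $3^{w'}$
HT-interpretations and write down the rules.
\end{proof}

\begin{corollary}\label{cor:poly}
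For every fixed $\varepsilon>0$, there are polynomial, strongly faithful
translations $\sigma$ and $\sigma^{\mathrm{mod}}$ from theories into disjunctive
programs whose outputs simulate the input $\Gamma$ and have size
$O(\sz\Gamma^{1+\varepsilon})$, and such that
\begin{enumerate}
\item $\sigma(\Gamma)$ has $O(N/\log N)$ new atoms, where $N=\sz\Gamma\ge2$;
\item $\sigma^{\mathrm{mod}}$ is modular, and $\sigma^{\mathrm{mod}}(\Gamma)$ has
$O\bigl(\sum_{\varphi\in\Gamma}\sz\varphi/\log(1+\sz\varphi)\bigr)$ new atoms.
\end{enumerate}
The implied constants depend on $\varepsilon$.
\end{corollary}

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Put $\sigma(\emptyset)=\emptyset$,
and otherwise $\sigma(\Gamma)=\sigma_w(\Gamma)$ with
$w=\max\{1,\lfloor(\varepsilon/\kappa)\log N\rfloor\}$. Put
$\sigma^{\mathrm{mod}}(\Gamma)=\bigcup_{\varphi\in\Gamma}\sigma(\{\varphi\})$,
where the new atoms of $\sigma(\{\varphi\})$ are tagged with $\varphi$. The claims
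follow from Theorem~\ref{thm:main} and the fact that simulations can be united.
\end{proof}

\section{Optimality}

We now show that these numbers of new atoms cannot be reduced by more than a
constant factor. The arguments concern only the size of the output, and not the
time needed to find it.

The first bound rests on the \emph{choice program}
$\{p\vee\neg p\leftarrow\top\mid p\in A\}$, which has size $6|A|$ and whose answer
sets are all subsets of $A$. Its proof follows the satisfiability coding argument
of~\cite{PPZ}; compare the treatment of parity in~\cite{EKMS}.

\begin{theorem}\label{thm:lower}
Let $A$ be a set of $n\ge1$ atoms, and let $w\ge0$ be an integer. Let $P$ be a
disjunctive program with at most $2^wn$ rules and with $k$ atoms outside $A$. If
every subset of $A$ has the form $I\cap A$ with $I\in\AS(P)$, then
\[
k\ge\max\Bigl\{\frac n{8w+16},\ \log(n+1)\Bigr\}.
\]
\end{theorem}

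\begin{proof}
For each $T\subseteq A$, fix an answer set $T\cup Y_T$ with $Y_T\cap A=\emptyset$.
There are at most $2^k$ different sets $Y_T$. By Proposition~\ref{prop:basic}(2),
$T\subsetneq T'$ implies $Y_T\ne Y_{T'}$. A maximal chain of subsets of $A$ thus
shows that $2^k\ge n+1$.

Read the rules of $P$ as classical clauses, discarding tautologies and repeated
literals. Let $p\in T$. By Proposition~\ref{prop:basic}(2), some clause is false in
$(T\setminus\{p\})\cup Y_T$. Then $p$ is the only literal of this clause that is
true in $T\cup Y_T$. Fix one such clause for each pair $(T,p)$. Put $L=2w+4$, and
call the pair \emph{short} if its clause has at most $L$ literals over $A$.

A clause with $\ell>L$ literals over $A$ belongs to at most
$\ell2^{n-\ell}\le L2^{n-L}$ pairs, because $p$ determines $T$ on the atoms of
these literals. So the number of pairs that are not short is at most
$2^wn\cdot L2^{n-L}\le n2^n/4$. There are $n2^n/2$ pairs in all. If $j(T)$ is the
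number of short pairs $(T,p)$, then the average of $j(T)$ over $T$ is therefore at
least $n/4$.

Fix one of the sets $Y=Y_T$, and assign the atoms outside $A$ according to $Y$.
Visit the atoms of $A$ in uniformly random order. An atom is \emph{forced} if it
occurs positively in a clause whose other literals are all false already. Make a
forced atom true, and decide every other atom by a fair coin. Let $T$ be any set
with $Y_T=Y$. Since $T\cup Y\models P$, every atom forced in a run that has so far
agreed with $T$ belongs to $T$. For a given order, the outcome is thus $T$ with
probability $2^{F-n}$, where $F$ is the number of atoms forced on the way to $T$.
If $(T,p)$ is short, then with probability at least $1/L$ the atom $p$ is the last
atom of $A$ in its clause to be visited, and then it is forced. By convexity, the
outcome is $T$ with probability at least $2^{j(T)/L-n}$.

For each $Y$, these probabilities have sum at most $1$. Summing over $Y$ and using
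convexity again, we obtain
\[
2^k\ge2^{-n}\sum_{T\subseteq A}2^{j(T)/L}\ge2^{n/(4L)}.\qedhere
\]
\end{proof}

Let $\nu(N,w)$ be the least $k$ such that every theory of size at most $N$ is
simulated, via at most $k$ atoms, by a disjunctive program of size at most $2^wN$.
We assume that the input alphabet is infinite.

\begin{corollary}\label{cor:opt}
\begin{enumerate}
\item For integers $\kappa\le w\le N$, we have $\nu(N,w)=\Theta(N/w+\log N)$, with
absolute constants. This remains true if the inputs are restricted to nested
programs, or if simulation is weakened to faithfulness, or both.
\item Every faithful translation of polynomial size from nested into disjunctive
programs introduces $\Omega(N/\log N)$ new atoms on the choice programs of
size~$N$.
\item If such a translation is also modular, then for all $m,s\ge1$ it introduces
$\Omega(ms/\log(1+s))$ new atoms on some program with $m$ rules of size $5s+1$.
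\end{enumerate}
\end{corollary}

\begin{proof}
(1) For the upper bound, apply Theorem~\ref{thm:main} to a nonempty $\Gamma$ with
the parameter $\min\{\lfloor w/\kappa\rfloor,\sz\Gamma\}$. For the lower bound,
take the choice program on $n=\lfloor N/6\rfloor\ge1$ atoms. A program of size at
most $2^wN$ has at most $2^{w+4}n$ rules, so Theorem~\ref{thm:lower} applies with
$w+4$.

(2) Apply Theorem~\ref{thm:lower} with $n=N/6$ and $w=O(\log N)$.

(3) Take the rules $\bigwedge_{j\in[s]}(p_{ij}\vee\neg p_{ij})\leftarrow\top$ for
$i\in[m]$. Every set of these $n=ms$ atoms is an answer set. By modularity, the
translation has at most $m(5s+1)^{O(1)}$ rules. So Theorem~\ref{thm:lower} applies
with $w=O(\log(1+s))$.
\end{proof}

For $s=1$, item (3) shows that a modular translation of polynomial size needs
linearly many new atoms on some inputs. Hence no single translation can have both
the bound of $\sigma$ and the modularity of $\sigma^{\mathrm{mod}}$.

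The choice program is itself generalised disjunctive, so one may ask whether the
lower bound is due only to the ban on negation in heads. For strongly faithful
translations it is not. For $r,d\ge1$, consider the negation-free program
\[
\Pi_{r,d}=\Bigl\{\,\bigvee_{j\in[2d]}(x_{ij}\wedge y_{ij})\leftarrow\top
\ \Bigm|\ i\in[r]\Bigr\}
\]
of size $r(8d+1)$. The second half of the next proof adapts the argument
of~\cite{HJP} for Boolean functions of this shape.

\begin{theorem}\label{thm:nesting}
Let $A=\var(\Pi_{r,d})$, and let $P$ be a generalised disjunctive program with at
most $2^d$ rules such that
$\AS(\Pi_{r,d}\cup\Delta)=\{I\cap A\mid I\in\AS(P\cup\Delta)\}$ for all nested
programs $\Delta$ over $A$. Then $P$ has at least $r$ atoms outside $A$.

Consequently, every strongly faithful translation of polynomial size from
negation-free nested programs into generalised disjunctive programs introduces
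$\Omega(N/\log N)$ new atoms on some input of size at most $N$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the conjunction of the heads of $\Pi_{r,d}$, and put
$\Delta_0=\{p\leftarrow\varphi\mid p\in A\}$. Then $A$ is an answer set of
$\Pi_{r,d}\cup\Delta_0$. So $P\cup\Delta_0$ has an answer set $M=A\cup X$ with
$X\subseteq\var(P)\setminus A$. We claim that, for all $H\subseteq A$,
\begin{equation}\label{eq:enc}
H\models\varphi\quad\text{iff}\quad H\cup Y\models P^M\text{ for some }Y\subseteq X.
\end{equation}
If $H\not\models\varphi$ and $H\cup Y\models P^M$, then $H\ne A$ and
$\HT{H\cup Y}M\models P\cup\Delta_0$, contrary to the choice of $M$. Conversely,
let $H\models\varphi$. If $H=A$, take $Y=X$. Otherwise, put
\[
\Delta_H=\{p\leftarrow\top\mid p\in H\}\cup\{p\leftarrow q\mid p,q\in A\setminus H\}.
\]
Then $\HT{H'}A\models\Delta_H$ iff $H'\in\{H,A\}$. Hence
$A\notin\AS(\Pi_{r,d}\cup\Delta_H)$, and so $M\notin\AS(P\cup\Delta_H)$. As $M$ is
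a classical model of $P\cup\Delta_H$, there are $H'\in\{H,A\}$ and $Y\subseteq X$
with $H'\cup Y\ne M$ and $\HT{H'\cup Y}M\models P$. If $H'=A$, this pair would
satisfy $\Delta_0$ too, which is impossible. So $H'=H$, and~(\ref{eq:enc}) follows.

Form $W\subseteq A$ by choosing one atom from each pair $\{x_{ij},y_{ij}\}$,
uniformly and independently. If a clause has more than $d$ distinct atoms of $A$ as
positive literals, then $W$ misses all of them with probability at most
$2^{-d-1}$. Since $P^M$ has at most $2^d$ clauses, we can fix $W$ so that it
contains a positive literal of every such clause. Let $z_{ij}$ be the atom of
$\{x_{ij},y_{ij}\}$ outside $W$. For $U\subseteq A\setminus W$, we have
$W\cup U\models\varphi$ iff $U$ contains some $z_{ij}$ for every $i$. This holds
for $(2d)^r$ sets of cardinality $r$, and for no smaller set.

Fix $Y\subseteq X$, and call $U\subseteq A\setminus W$ \emph{accepted} if
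$W\cup U\cup Y\models P^M$. If $|U|<r$, then by~(\ref{eq:enc}) some clause of $P^M$
is false in $W\cup U\cup Y$. This clause has at most $d$ atoms of $A$ as positive
literals. None of them is in $W\cup U$, and every accepted superset of $U$ contains
one of them. By induction on $r-|U|$, at most $d^{\,r-|U|}$ accepted sets of
cardinality $r$ contain $U$. Taking $U=\emptyset$ and summing over $Y$, we obtain
$(2d)^r\le2^{|X|}d^r$ from~(\ref{eq:enc}). Hence $|X|\ge r$.

For the last statement, suppose that inputs of size at most $N$ yield at most $N^a$
rules. For large $N$, take $d=\lceil a\log N\rceil$ and
$r=\lfloor N/(8d+1)\rfloor$.
\end{proof}

\section{Conclusion}

A theory of size $N$ can be turned, in polynomial time and in a strongly faithful
way, into a disjunctive program with $O(N/\log N)$ new atoms, and no faithful
translation of polynomial size achieves a smaller order in the worst case. We have
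also determined the optimal order for modular translations, and for every output
size $2^wN$ with $\kappa\le w\le N$. Since the upper bounds give bijections in all
contexts that avoid the new atoms, while the matching lower bounds assume only
faithfulness, the stronger guarantee costs at most a constant factor in the
worst-case number of new atoms.

These results are asymptotic. The constants in Lemma~\ref{lem:code} are large, and
we make no claim about the performance of solvers on the resulting programs. We
leave open the best leading constant for a given output size. We also leave open
whether merely faithful translations into generalised disjunctive programs can do
with fewer atoms, as the proof of Theorem~\ref{thm:nesting} relies on contexts.

\end{document}
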